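# One Bit per Link and Finite Memory Attain the Maximum Throughput Region in Networks with Perfect Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, a scheduler can attain the maximum throughput region while observing only which queues are empty. Without memory this is already impossible in a 2×3 input-queued switch. We ask whether a fixed amount of memory can replace the missing queue lengths, and prove that it can whenever the interference graph is perfect. For every such single-hop network we construct a deterministic finite automaton that reads the empty/nonempty status of all links and stabilizes every bounded i.i.d. arrival process whose load is below one. The automaton depends on the network alone, and not on the arrival rates or on the distance to capacity. It also provides rate stability for all arrivals that obey a strong law of large numbers with load below one. The result covers all bipartite networks under primary interference, and hence input-queued switches of every size. It is an existence result: the number of states is very large, and we give no useful delay bound.

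## I. INTRODUCTION

Throughput-optimal scheduling policies usually rely on numerical information, such as queue lengths, packet ages or arrival rates. The tree policy of Sarkar and Ray [1] is an exception. A link needs to know only whether it has a packet, and it sends one bit to its neighbors. The policy approximates the maximum throughput region within a factor of $1-\epsilon$, and the loss arises only because the tree is partitioned to save computation time.

Was the tree needed for one bit to suffice? The answer depends on what the scheduler may remember. With no memory, one bit per link fails on a bipartite network with six links (Section IV). With unbounded memory, the scheduler can keep counters and estimate rates, so the restriction to one bit loses much of its force. We therefore ask:

*Can a single finite automaton, which sees only which queues are empty, attain the entire maximum throughput region of a bipartite network, however many cycles it has?*

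One might expect the answer to be no. Near capacity, the schedules must be mixed in proportions that are accurate to within the vanishing slack. A fixed automaton cannot store these proportions or distinguish a short queue from a long one. It does not even see the arrivals to a backlogged link.

We prove that the answer is yes, and that this holds for every perfect interference graph (Theorem 1). The class includes:

- bipartite networks under primary interference, and in particular all input-queued switches;
- more generally, networks under primary interference with no odd cycle of length five or more [2];
- networks whose interference graph is bipartite, chordal or a comparability graph.

The earlier exact guarantees for this kind of information that we know of concern chordal and complete multipartite interference graphs. We also give a distributed variant in which each link sends one bit per slot and compares its own queue with two fixed thresholds (Section VI-C).

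The design has three parts. First, the policy sets aside an independent set of links, so that the remaining links have a slack that does not vanish near capacity. Second, a recursive automaton keeps the remaining queues short without ever offering service to an empty one. Flow balance then enforces service proportions that the automaton could not have stored. This part applies to arbitrary interference models (Section V). Third, perfection ensures that the links set aside can all receive their largest possible service rates simultaneously (Section VI).

The right choices depend on the arrival rates, but they come from a finite list. The policy tries all of them in turn and never needs to learn which one was right.

## II. RELATED LITERATURE

Tassiulas and Ephremides [3] characterized the maximum throughput region and attained it by maximum weight scheduling. Dai and Prabhakar [4] proved its rate stability in switches under the strong law of large numbers. The throughput-optimal policies of Tassiulas [5], Jiang and Walrand [6], and Shah and Shin [7] require less computation or communication, but use queue lengths or adaptive real-valued parameters.

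The closest work restricts the scheduler to empty/nonempty information. The static priority analysis of Li and Negi [8] gives rate stability throughout the region when the interference graph is chordal, which includes the trees of [1]. Mohan, Gopalan and Kumar [9] construct memoryless throughput-optimal policies for paths and for two families of clusters of cliques, all of them chordal. They note that it is unclear whether such policies extend to general networks.

Exhaustive service, which remembers the current schedule, handles complete multipartite interference graphs. The random capture algorithm of Feuillet, Proutière and Robert [10] is based on this principle. Ghaderi, Borst and Whiting [11] showed that such aggressive schemes can be unstable on a nearly complete multipartite graph.

In switches, maximum size matching with random tie-breaking is unstable [12], [13]. Arbiters such as iSLIP [14] are finite automata that read only empty/nonempty bits, but they do not attain the whole region. To our knowledge it was not known whether any arbiter of this kind could.

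Several of our ingredients have precedents. The problem in Section V is a multiway matching queue, which Nazari and Stolyar [15] control using queue lengths. Computing the drift of some coordinates while the others are held near zero is the induced chain method [16]. Switching among a list of candidate controllers is an old device in adaptive control [17]. Our contribution is to show that one finite list of finite-state controllers covers all admissible rates, and that the list can be searched using emptiness alone.

## III. SYSTEM MODEL

We use the single-hop model of [1], with one queue per link. There is a set $E$ of $N$ links. The *interference graph* $H$ has vertex set $E$, and joins two links if they cannot transmit together. A *schedule* is an independent set of $H$. Under *primary interference*, two links interfere exactly when they share a node.

Time is slotted. In slot $t$, link $l$ sends $D_l(t)=1$ packet if it is scheduled and nonempty, and $D_l(t)=0$ otherwise. At the end of the slot it receives $A_l(t)$ packets, so
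$$Q_l(t+1)=Q_l(t)-D_l(t)+A_l(t).$$
For a vector $x$, we write $x_S$ for its restriction to $S$, $x(S)$ for $\sum_{l\in S}x_l$, and $\|x\|$ for its maximum norm. If $x\ge0$, then $|x|$ is the sum of its coordinates. We write $x>0$ if every coordinate is positive.

Let $\Lambda$ be the convex hull of the indicator vectors of the schedules. Up to its boundary, this is the maximum throughput region [3]. A rate vector $\lambda$ is *admissible* if $\lambda\in(1-\epsilon)\Lambda$ for some $\epsilon>0$. Zero rates are allowed.

A graph is *perfect* if the chromatic number and the clique number agree in each of its induced subgraphs. We use perfection only through the theorem of Chvátal [18]: if $H$ is perfect, then
$$\Lambda=\{x\ge0:\ x(K)\le1\text{ for every clique }K\text{ of }H\}.\tag{1}$$

**Definition 1.** A *finite-state occupancy policy* is a deterministic automaton with finitely many states and a designated initial state. In each slot it reads the set $\{l:Q_l(t)>0\}$, outputs a schedule and updates its state.

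**Definition 2.** The network is *stable* if there is a constant $\Gamma$ such that, with probability 1,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|Q(t)\|\le\Gamma .$$

**Definition 3.** For $b\ge1$, an arrival sequence is *$(\lambda,b)$-regular* if
$$\Big\|\sum_{r=s}^{t-1}A(r)-(t-s)\lambda\Big\|\le b\quad\text{for all }s\le t.\tag{2}$$

If (2) holds only for $s\le t\le T$, we can replace $A_l(r)$ by $\lfloor(r+1)\lambda_l\rfloor-\lfloor r\lambda_l\rfloor$ for all $r\ge T$. The new sequence is $(\lambda,b+1)$-regular and produces the same queues up to time $T$. We call it the *regular extension*.

Constants in $O(\cdot)$ may depend on the network, the automata and the rates. They never depend on $b$, on time or on queue lengths.

## IV. THROUGHPUT GUARANTEES WITH AND WITHOUT MEMORY

**Theorem 1.** *Let $H$ be perfect. There is a finite-state occupancy policy, depending only on $H$, with the following properties for every admissible $\lambda$ and every initial backlog.*

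*(a) There is a constant $C=C(H,\lambda)$ such that $\|Q(t)\|\le C(\|Q(0)\|+b)$ for all $t$ whenever the arrivals are $(\lambda,b)$-regular.*

*(b) On every sample path on which $\frac1t\sum_{r<t}A(r)\to\lambda$, we have $Q(t)/t\to0$.*

*(c) If the vectors $A(t)$ are i.i.d. and bounded, with mean $\lambda$, then the network is stable. Arrivals at different links may be correlated.*

We prove Theorem 1 in Sections V and VI and the Appendix. We first show that memory cannot be dispensed with, by adapting the argument of McKeown *et al.* [12].

**Proposition 1.** *Consider the network $K_{2,3}$ under primary interference. Suppose that in each slot a policy draws its schedule from a distribution determined by the current set of nonempty links. Then some independent Bernoulli arrivals with admissible rates make the network unstable.*

*Proof.* Call the two sides inputs and outputs. A schedule covers at most two of the three outputs. Hence, when all six links are nonempty, some output $o$ is left uncovered with probability at least $1/3$.

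Give rate $0.4999$ to the two links at $o$, and rate $1/4$ to the other four. Every node has load below one, so these rates are admissible. In every slot after the first, all links are nonempty with probability at least $0.4999^2/4^4$. The expected number of departures at $o$ is therefore at most $1-0.4999^2/768<0.9997$, while the arrival rate there is $0.9998$.

The backlog $R(t)$ at $o$ thus has linearly growing mean. Since $R(t)/t$ is bounded, $\limsup R(t)/t>0$ with positive probability. As $R$ falls by at most one per slot, its time averages are unbounded on this event. ∎

## V. A GENERAL FRAMEWORK FOR SERVING QUEUES WITHOUT WASTE

### A. Regulators

Let $J$ be a finite set of links. A *service matrix* $B$ has rows indexed by $J$, rational entries in $[0,1]$, and linearly independent columns. It may have no columns. Each column describes the nominal service given by one action, and $B_Z$ denotes the submatrix with rows in $Z$.

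A *regulator* for $B$ is a finite automaton that, in each slot, reads which links of $J$ are empty and either outputs a column of $B$ or *passes*. It is *safe* if it outputs column $i$ only when every link $l$ with $B_{li}>0$ is nonempty.

**Definition 4.** A regulator *holds* $\lambda\in[0,1]^J$ if there is a constant $C$ with the following property. Let $b\ge1$ and $T\ge0$. Start the regulator in its initial state and present it with any sequence $Q(0),\dots,Q(T)\in\mathbb Z_+^J$. Let $n_i(t)$ be the number of times it outputs column $i$ before slot $t$. If
$$\|Q(t)-t\lambda+Bn(t)\|\le b\quad\text{for }0\le t\le T,\tag{3}$$
then $\|Q(t)\|\le Cb$ for $0\le t\le T$.

The allowance $b$ in (3) absorbs the initial backlog, the fluctuations of the arrivals and rounding errors.

**Lemma 1.** *For every service matrix $B$ and every $\sigma\in(0,1)$ there is a finite set $\mathcal R(B,\sigma)$ of safe regulators with the following property. Whenever $p>0$ and $|p|\le1-\sigma$, some member of $\mathcal R(B,\sigma)$ holds $\lambda=Bp$.*

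The idea is to empty the links one at a time. A smaller regulator holds the set $Z$ of links that have already been emptied. Subject to this, the service is tilted so that some other link receives more than its arrival rate. A link outside $Z$ must then become empty, and it joins $Z$. Only the sign of the tilt matters, which is why finitely many choices suffice. We construct the tilts first and prove Lemma 1 afterwards.

### B. A Finite List of Modes

The *closure* $\mathrm{cl}(Z)$ of $Z\subseteq J$ is the set of links whose rows in $B$ are linear combinations of the rows indexed by $Z$. We call $Z$ a *proper flat* if $\mathrm{cl}(Z)=Z\ne J$. Let $e_i$ be the unit vector corresponding to column $i$.

A *mode* for a proper flat $Z$ is a pair $(G,f)$ of the following form.

- The columns of the matrix $G$ are rational probability distributions on the columns of $B$, and $B'=B_ZG$ has linearly independent columns. Thus $B'$ is a service matrix on $Z$.
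- The *filler* $f$ is either $0$ or a unit vector $e_i$ with $B_Ze_i=0$.

**Lemma 2.** *Fix $B$, $\sigma$, a proper flat $Z$ and a link $u\in J\setminus Z$. There is a finite list of modes with the following property. If $p>0$, $|p|\le1-\sigma$ and $\lambda=Bp$, then for some mode in the list there is a vector $q>0$ such that*
$$|q|\le1-\sigma/4,\qquad B'q=\lambda_Z,\qquad (Bp')_u>\lambda_u,\tag{4}$$
*where $p'=Gq+(1-|q|)f$.*

*Proof.* Consider the polytope
$$P=\{x\ge0:\ B_Zx=\lambda_Z,\ |x|\le1-\sigma/2\}.$$
Since $u\notin\mathrm{cl}(Z)$, some vector $d$ satisfies $B_Zd=0$ and $(Bd)_u>0$. For small $\eta>0$ we have $p+\eta d\in P$. Hence an extreme point $x^*$ of $P$ that maximizes $(Bx)_u$ satisfies $(Bx^*)_u>\lambda_u$.

Let $F$ be the support of $x^*$, and let $W$ be the space of vectors $\kappa$ supported on $F$ with $B_Z\kappa=0$. Then $\dim W\le1$. Otherwise $W$ would contain a nonzero vector with coordinate sum zero, and $x^*$ could be moved along it in both directions within $P$.

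*Case 1: $W=\{0\}$.* Let $G$ have the columns $e_i$, $i\in F$. Take $f=0$ and $q=x^*_F$. Then $p'=x^*$, and (4) holds.

*Case 2: $B_Ze_i=0$ for some $i\in F$.* Then $e_i$ spans $W$, so the other columns in $F$ are independent on $Z$. Let $G$ have the columns $e_h$, $h\in F\setminus\{i\}$. Take $f=e_i$ and $q=x^*_{F\setminus\{i\}}$. Then $p'=x^*+(1-|x^*|)e_i\ge x^*$, and (4) holds because $B$ is nonnegative.

*Case 3: $\dim W=1$, and no column in $F$ vanishes on $Z$.* Let $\kappa$ be a rational vector spanning $W$, chosen as a function of $F$ alone. Since the columns are nonnegative and nonzero on $Z$, $\kappa$ has entries of both signs. The nonnegative points of the line $x^*+\mathbb R\kappa$ therefore form a segment, with endpoints $x^0$ and $x^1=x^0+a\kappa$ for some $a>0$. There are indices $i,j\in F$ with
$$\kappa_i>0,\quad x^0_i=0,\qquad\kappa_j<0,\quad x^1_j=0.$$

Let $\beta$ be the least positive entry of $B$. Every point $x$ of the segment satisfies $\beta|x|\le\lambda(Z)\le|J|$. Cut the segment into $m=\lceil4|J|/(\beta\sigma)\rceil$ equal pieces. Along each piece, $|x|$ varies by at most $\sigma/4$. A piece containing $x^*$ thus has an endpoint $x$ with
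$$(Bx)_u\ge(Bx^*)_u>\lambda_u,\qquad |x|\le1-\sigma/4 .$$

If $x$ is $x^0$ or $x^1$, its support omits $i$ or $j$. The columns in that support are then independent on $Z$, and we proceed as in Case 1 with $x$ in place of $x^*$.

Otherwise $x=x^0+(k/m)a\kappa$ for an integer $0<k<m$. The support of $x$ is $F$, and
$$\frac{x_i}{x_j}=\frac{k\,\kappa_i}{(m-k)(-\kappa_j)}.\tag{5}$$
Let $G$ have the columns $e_h$, $h\in F\setminus\{i,j\}$, together with $(x_ie_i+x_je_j)/(x_i+x_j)$. Take $f=0$, and let $q>0$ be given by $Gq=x$. Then $|q|=|x|$ and $p'=x$, so (4) holds.

To check independence, suppose that $B_ZGz=0$. Then $Gz$ is a multiple of $\kappa$. Its entries $i$ and $j$ cannot have opposite signs, so $Gz=0$, and hence $z=0$.

In every case the mode is determined by a set of columns, at most two indices and, through (5), an integer $k<m$. Since $m$ does not depend on $p$, the list is finite. ∎

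### C. Proof of Lemma 1

We use induction on $|J|$. If $B$ has no columns, then $\lambda=0$, and the regulator that always passes holds $\lambda$ by (3). This includes the case $J=\emptyset$. From now on $B$ has a column, so $\mathrm{cl}(\emptyset)$ is a proper flat.

*Construction.* Fix a link $u(Z)\notin Z$ for each proper flat $Z$. A member of $\mathcal R(B,\sigma)$ is specified by choosing, for each $Z$, a mode $(G,f)$ from the list in Lemma 2 and an *inner regulator* from $\mathcal R(B_ZG,\sigma/4)$. There are finitely many such choices.

For each column of $G$, fix a periodic sequence of columns of $B$ in which every column occurs with exactly the prescribed frequency. The regulator stores a proper flat $Z$, initially $\mathrm{cl}(\emptyset)$. It also stores the state of the inner regulator and its positions in the periodic sequences. In each slot it acts as follows.

> 1. If some link outside $Z$ is empty, let $l$ be the first such link in a fixed order. Pass, and replace $Z$ by $\mathrm{cl}(Z\cup\{l\})$. If this equals $J$, replace it by $\mathrm{cl}(\emptyset)$. Initialize the inner regulator and the periodic sequences for the new $Z$.
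> 2. Otherwise, advance the inner regulator on the links of $Z$. If it outputs a column, output the next term of the corresponding periodic sequence. If it passes, output column $i$ when $f=e_i$, and pass when $f=0$.

This regulator is safe. In step 2 all links outside $Z$ are nonempty. Within $Z$, the filler serves no link, and any other output has its support inside the support of the inner output.

*Analysis.* Given $p$, choose for each $Z$ a mode and a vector $q$ satisfying (4), and an inner regulator that holds $B'q=\lambda_Z$. Assume (3), and consider only times up to $T$. Since $\lambda$ and the columns of $B$ lie in $[0,1]^J$,
$$\|Q(t)-Q(s)\|\le|t-s|+2b.\tag{6}$$
Moreover, $Q(t)$ is within distance $b$ of $B(tp-n(t))$. Each linear relation among the rows of $B$ therefore holds among the queues up to $O(b)$. Hence, for every $Y\subseteq J$,
$$\|Q_{\mathrm{cl}(Y)}(t)\|=O(\|Q_Y(t)\|+b).\tag{7}$$

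A *stage* consists of the slots after one execution of step 1, or from time 0, up to and including the next execution. A *round* is a sequence of stages that ends when the closure reaches $J$. Each round has at most $|J|$ stages.

Consider a stage with flat $Z$ that begins in slot $s$, and suppose that $\|Q_Z(s)\|=O(b)$. Let $t=s+\tau$ be any slot of this stage. Let $\nu$ and $\nu'$ count the outputs of the regulator and of the inner regulator in slots $s,\dots,t-1$. The construction and (3) give
$$\nu=G\nu'+(\tau-|\nu'|)f+O(1),\qquad Q(t)=Q(s)+\tau\lambda-B\nu+O(b).\tag{8}$$
Since $B_Zf=0$, it follows that
$$Q_Z(t)-\tau\lambda_Z+B'\nu'=O(b).\tag{9}$$
This is condition (3) for the inner regulator. Therefore
$$\|Q_Z(t)\|=O(b)\quad\text{throughout the stage.}\tag{10}$$

By (9) and (10), $B'(\nu'-\tau q)=O(b)$. The columns of $B'$ are independent, so $\nu'=\tau q+O(b)$. Now (8) gives $\nu=\tau p'+O(b)$. For $u=u(Z)$ we obtain
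$$0\le Q_u(t)=Q_u(s)-\tau\big((Bp')_u-\lambda_u\big)+O(b).$$
By (4), this implies that
$$\text{the stage lasts }O(\|Q(s)\|+b)\text{ slots.}\tag{11}$$

We next verify the supposition $\|Q_Z(s)\|=O(b)$. At the start of any round it follows from (7) with $Y=\emptyset$. If it holds for one stage, then (10) applies, and in the last slot of that stage link $l$ is empty. By (7) and (6), the queues in $\mathrm{cl}(Z\cup\{l\})$ are $O(b)$ in the following slot.

This step is repeated at most $|J|$ times in a round, and it never uses a bound on the queues outside $Z\cup\{l\}$. Consequently every completed round ends with $\|Q\|=O(b)$, with a constant that does not depend on the backlog at which the round began.

The first round begins with $\|Q(0)\|\le b$, so every round begins with $\|Q\|=O(b)$. Applying (11) and (6) to its at most $|J|$ stages shows that $\|Q(t)\|=O(b)$ throughout the round. Thus the regulator holds $\lambda$. ∎

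## VI. NETWORKS WITH PERFECT INTERFERENCE GRAPHS

In this section $H$ is perfect and $\sigma=1/(N+1)$.

### A. Plans

A *plan* for a nonempty set $S\subseteq E$ consists of:

1. a nonempty independent set $I\subseteq S$, called the *reserve*, with complement $J=S\setminus I$;
2. for each $v\in I$, a clique $K_v\subseteq S$ that contains $v$;
3. independent sets $Y_1,\dots,Y_k\subseteq S$, with $k\ge0$, each of which meets every $K_v$, such that the indicator vectors of the sets $Y_i\cap J$ form a service matrix $B$;
4. a regulator in $\mathcal R(B,\sigma)$.

Each $S$ has finitely many plans. A plan *suits* $\lambda$ if its regulator holds $\lambda_J$.

**Lemma 3.** *For every admissible $\lambda$ and every nonempty $S\subseteq E$, some plan for $S$ suits $\lambda$.*

Removing a heavily used schedule creates the fixed slack that Lemma 1 needs. A clique contains at most one reserve link, so by (1) the reserve links do not compete for the service that is left over.

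*Proof.* By Carathéodory's theorem, $\lambda_S$ is a convex combination of at most $N+1$ independent subsets of $S$. One of them, $I_0$, has weight at least $\sigma$. Let $I$ be any nonempty independent subset of $S$ containing $I_0$. Every clique $K\subseteq J$ misses $I_0$, so
$$\lambda(K)\le1-\sigma.\tag{12}$$

For $v\in I$, let $K_v$ maximize $\lambda(K\setminus\{v\})$ among the cliques $K\subseteq S$ that contain $v$. Define a vector $x$, zero outside $S$, by
$$x_J=\lambda_J,\qquad x_v=1-\sigma-\lambda(K_v\setminus\{v\})\quad(v\in I).$$
By (12), $x\ge0$. Every clique contains at most one link of $I$, so $x(K)\le1-\sigma$ for all cliques $K$, with equality for each $K_v$.

By (1), $x/(1-\sigma)$ is a convex combination of independent subsets of $S$. The equalities force each set with positive weight to meet every $K_v$. Hence $\lambda_J$ is a nonnegative combination, of total weight at most $1-\sigma$, of the traces on $J$ of such sets.

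Choose such a combination with the fewest terms. Its traces are linearly independent. Otherwise we could move the weights along a dependency with nonpositive coordinate sum until one weight vanished. Thus $\lambda_J=Bp$, where $B$ is a service matrix, $p>0$ and $|p|\le1-\sigma$. Lemma 1 supplies the regulator. ∎

### B. The Policy

We define two procedures, and a policy that we call REPEATED-CLEARING.

> **RUN**(plan). Initialize the regulator, and let all links of $I$ be unmarked. In each slot, mark the empty links of $I$ and advance the regulator on the links of $J$. Schedule $Y_i$ if it outputs column $i$, and schedule $I$ if it passes. Stop at the end of the slot in which the last link of $I$ is marked.
>
> **CLEAR**($S$). If $S=\emptyset$, stop at once. Otherwise go through all plans for $S$ in a fixed order. For each plan, with reserve $I$, execute CLEAR($S\setminus I$) and then RUN(plan).
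>
> **REPEATED-CLEARING.** Execute CLEAR($E$) again and again.

The recursion has depth at most $N$, the lists are finite, and every RUN takes at least one slot. Hence this is a finite-state occupancy policy that depends only on $H$.

**Lemma 4.** *For every admissible $\lambda$ there is a constant $C$ with the following property. Let the arrivals be $(\lambda,b)$-regular, and start CLEAR($S$) with $\|Q_S\|=x$. Then it stops within $C(x+b)$ slots, and when it stops, $\|Q_S\|\le Cb$.*

An unsuitable plan can multiply the backlog by a constant, but it cannot run forever. A suitable plan reduces the backlog to $O(b)$, however large it was. Going through the list once is therefore enough.

*Proof.* We first record a property of every plan, suitable or not:

(∗) *During RUN, if $v\in I$ is nonempty in a slot, then a packet leaves $K_v$ in that slot.*

Indeed, the schedule meets $K_v$, either in $v$ or in a link of $J$. In the second case that link is nonempty, because the regulator is safe.

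Write $R_v(t)=\sum_{l\in K_v}Q_l(t)$. Suppose that a RUN begins with $\|Q_S\|=x'$, and that $v$ is nonempty in its first $\tau$ slots. By (∗) and (2),
$$0\le Nx'+Nb-\tau\big(1-\lambda(K_v)\big).$$
Since $\lambda(K_v)<1$, every reserve link is marked, and the RUN stops, within $O(x'+b)$ slots.

We now use induction on $|S|$, the case $S=\emptyset$ being trivial. Call CLEAR($S\setminus I$) followed by RUN a *trial*. A queue grows by at most $\tau+b$ in $\tau$ slots. By the induction hypothesis and the preceding bound, a trial that begins with $\|Q_S\|=x'$ therefore lasts $O(x'+b)$ slots and ends with $\|Q_S\|=O(x'+b)$. The number of trials is fixed, so CLEAR($S$) lasts $O(x+b)$ slots.

Consider the trial of a plan that suits $\lambda$, which exists by Lemma 3. By induction, its RUN begins with $\|Q_J\|=O(b)$. By safety, the departures from $J$ in each slot are exactly the column that is output. Condition (3) thus holds with allowance $O(b)$, and so $\|Q_J\|=O(b)$ throughout the RUN, including the time $\theta$ at which it ends.

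For $v\in I$, let $s<\theta$ be the last slot of the RUN in which $v$ is empty. Then $R_v(s)=O(b)$, because $K_v\setminus\{v\}\subseteq J$. Applying (∗) to slots $s+1,\dots,\theta-1$ gives
$$Q_v(\theta)\le R_v(\theta)\le R_v(s)+(\theta-s)\lambda(K_v)+Nb-(\theta-s-1)\le R_v(s)+Nb+1 .$$
This trial therefore ends with $\|Q_S\|=O(b)$. The fixed number of later trials preserves a bound of this form. ∎

*Proof of Theorem 1.* By Lemma 4, the first call of CLEAR($E$) lasts $O(\|Q(0)\|+b)$ slots. Every later call begins with backlog $O(b)$ and lasts $O(b)$ slots. A queue grows by at most $\tau+b$ in $\tau$ slots, so (a) follows.

For (b), let $b_T$ be the least $b\ge1$ for which (2) holds for all $s\le t\le T$. The hypothesis gives $b_T=o(T)$. Applying (a) to the regular extension yields
$$\|Q(T)\|\le C(\|Q(0)\|+b_T+1)=o(T).$$

Part (c) follows from Lemma 4 and a concentration bound, as shown in the Appendix. ∎

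### C. Distributed Implementation

REPEATED-CLEARING reads all $N$ bits in every slot. Running it on batches removes the need for this instantaneous global view. The price is that the emptiness test becomes a threshold test.

**Corollary 1.** *Let $H$ be perfect and known to all links, and let the network start empty and synchronized. The conclusions of Theorem 1 can be attained by a policy in which each link has finite memory, broadcasts one bit per slot to its interferers, and observes only whether its own queue is at least $N^2$ and whether it is at least $2N^2$.*

*Proof.* Treat the components of $H$ separately. Divide time into frames of $L=N^2$ slots, and let $P_l(k)=\lfloor Q_l(kL)/L\rfloor$. Each link runs a copy of REPEATED-CLEARING, one step per frame, on virtual queues defined by
$$\hat Q(0)=0,\qquad\hat Q(k+1)=P(k)-\hat D(k).$$
Here $\hat D(k)$ is the vector of virtual departures. Link $l$ transmits throughout frame $k$ if $\hat D_l(k)=1$, and is silent otherwise. By induction $\hat Q(k)\le P(k)$, so the required $L$ packets are present.

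We have $\hat Q_l(k+1)>0$ exactly when $Q_l(kL)\ge L(1+\hat D_l(k))$. Link $l$ knows this bit at the start of frame $k$. During the frame the $N$ bits are flooded one after another, each in $N$ slots.

The cumulative virtual arrivals at $l$ through step $k$ equal $\lfloor L^{-1}\sum_{r<kL}A_l(r)\rfloor$. They are thus the real arrivals, rescaled, rounded and delayed by one frame. Regularity is preserved, with parameter $b/L+2$, and so are the limiting rates. For bounded i.i.d. arrivals, the rounding and the delay change each discrepancy in (2) by a bounded amount. The virtual arrivals are then bounded and satisfy the tail estimate (13) of the Appendix, which is all that the proof of (c) uses.

Finally, the real backlog of $l$ during frame $k$ is at most $L(\hat Q_l(k+1)+2)$ plus its arrivals in that frame. The three conclusions therefore carry over to the real queues. ∎

## VII. CONCLUSION

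When the interference graph is perfect, one occupancy bit per link and a fixed finite memory suffice to attain the maximum throughput region. In particular, no impossibility theorem can rule out full throughput for all finite-state crossbar arbiters that see only which queues are empty.

Our policy enumerates a very large list of plans, and its backlog constants depend on the rates in a way that we have not quantified. We do not know how little memory suffices for a switch, or what delay is possible with it. We also leave imperfect interference graphs open. Lemma 1 remains valid for them, but a constraint such as an odd-cycle inequality can involve several reserve links, and the proof of Lemma 3 then fails.

## APPENDIX

*Proof of Theorem 1(c).* Let $\alpha\ge1$ bound the arrivals per link per slot. Let $\mathcal F_n$ be the history at the start of the $n$th call of CLEAR($E$). Let $X_n$ be the value of $\|Q\|$ at that time, and let $\theta_n\ge1$ be the duration of the call. Take $C\ge1$ from Lemma 4.

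For an integer $z\ge1$, put $T_z=\lceil3Cz\rceil$. Let $\mathcal G_z$ be the event that (2) holds with $b=z^{2/3}$ for all intervals within the $T_z$ slots that follow the start of the call. Hoeffding's inequality and a union bound give constants $c_1,c_2>0$ such that
$$\Pr(\mathcal G_z^c\mid\mathcal F_n)\le2NT_z^2\exp\Big(-\frac{2z^{4/3}}{\alpha^2T_z}\Big)\le c_1e^{-c_2z^{1/3}}.\tag{13}$$

Suppose that $z\ge\max(X_n,1)$ and that $\mathcal G_z$ occurs. The regular extension has parameter at most $2z^{2/3}$. By Lemma 4, the call driven by this extension stops within $3Cz\le T_z$ slots. It therefore coincides with the true call, and
$$\theta_n\le3Cz,\qquad X_{n+1}\le2Cz^{2/3}.$$

Let $U_n$ be the least such $z$. By (13), $U_n$ is finite with probability 1, and for every $k>0$ there is a constant $C_k$ with
$$\mathbb E[U_n^k\mid\mathcal F_n]\le C_k(1+X_n)^k .$$
Since $X_{n+1}\le2CU_n^{2/3}$, there is a constant $c_3$ such that
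$$\mathbb E[X_{n+1}^k\mid\mathcal F_n]\le\tfrac12X_n^k+c_3,\qquad k=2,4.\tag{14}$$
In particular, $\sup_n\mathbb EX_n^4<\infty$.

Let $V_n$ be the sum of $\|Q(t)\|$ over the slots of the $n$th call. Then $V_n\le\theta_n(X_n+\alpha\theta_n)$, which is at most a constant times $U_n^2$. Hence, for a constant $c_4$,
$$\mathbb E[V_n\mid\mathcal F_n]\le c_4(1+X_n^2),\qquad\sup_n\mathbb EV_n^2<\infty.\tag{15}$$

The martingale differences $X_{n+1}^2-\mathbb E[X_{n+1}^2\mid\mathcal F_n]$ and $V_n-\mathbb E[V_n\mid\mathcal F_n]$ have bounded second moments. By the martingale strong law, their averages tend to zero with probability 1. Summing (14) with $k=2$ now gives
$$\limsup_{T\to\infty}\frac1T\sum_{n<T}X_n^2\le2c_3 .$$
The first $T$ calls cover at least $T$ slots. By (15), with probability 1,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|Q(t)\|\le\limsup_{T\to\infty}\frac1T\sum_{n<T}V_n\le c_4(1+2c_3).\qquad∎$$
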